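# The Gradient Cost of Optimism: a Tight Regret Trade-off for Stateless First-Order Agents in Linear Contextual Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized OFU (ROFU) replaces the matrix inversion in an upper confidence bound by a few gradient steps from the trained parameter. We determine how well this idea can work in linear contextual bandit with $p$ parameters and two actions. We consider agents that receive the trained parameter, make $M$ exact gradient queries to the training loss in each round, and keep no other state. For $M\le p/2$, the best worst-case regret per round of a deterministic agent over long horizons is $\Theta(\min\{1,\sqrt{p/M^3}\})$, with no logarithmic gap. Its worst-case regret stays linear up to $M=p-2$, whereas $p$ queries suffice to run LinUCB. The same rate is a lower bound for randomized agents that are optimistic with constant probability, when $M$ is at most a small constant times $p$. A Krylov method with a residual bonus attains the rate. In contrast, ROFU's gradient ascent with stable step sizes loses $\Omega(\min\{1,\sqrt{p/M}\})$ per round.

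## 1 Introduction

In contextual bandit, an agent repeatedly observes a context, takes an action and receives a reward. *Optimism in Face of Uncertainty* (OFU) ranks the actions by upper confidence bounds on their rewards. For linear rewards with $p$ parameters, this gives LinUCB, whose regret over $T$ rounds is $\tilde O(p\sqrt T)$ [1].

However, the confidence bound involves the inverse of a $p\times p$ matrix, which is too expensive for large models. Zhou et al. [2] proposed ROFU to avoid it. For each action, ROFU starts at the trained parameter and maximizes the predicted reward minus a multiple of the training loss. The square root of the gain in prediction serves as the bonus. With exact maximization, this recovers LinUCB.

The efficient version of ROFU stops after a few gradient steps. It performs well in experiments, as does the related method of Korda et al. [3], but neither paper bounds the regret of the truncated confidence bound. Lower bounds for linear systems [4, 5] do not settle the matter either. An agent only has to choose good actions, and it may be able to do so without solving any system.

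This raises the question of how far a better optimizer, regularization weight or bonus could take ROFU. We answer it for agents whose only access to the past is the trained parameter and $M$ exact gradient queries per round. Our contributions, stated for two actions, are as follows:

- We prove that every such deterministic agent has worst-case regret $\Omega(T\min\{1,\sqrt{p/M^3}\})$ when $M\le p/2$, $p\ge4$ and $T\ge32p$, even without noise. Sublinear regret requires $M\ge p-1$. The bound extends to randomized optimistic agents when $M/p$ is small.
- We give a deterministic agent with regret $\tilde O(p\sqrt T)+O(T\sqrt{p/M^3})$. The lower bound is therefore tight up to a constant as $T\to\infty$.
- We show that gradient ascent with stable step sizes has worst-case regret $\Omega(T\min\{1,\sqrt{p/M}\})$ for large $T$. Our agent matches this rate with the cube root of the number of steps.

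## 2 Preliminary

**Definition 1 (Linear contextual bandit).** In round $t\le T$, the agent observes features $\phi_{t,1},\dots,\phi_{t,K}\in\mathbb R^p$ of norm at most one, which may depend on earlier rounds. It takes an action $a_t$ and receives $r_t=\phi_t^\top\theta^*+\text{noise}$, where $\phi_t:=\phi_{t,a_t}$ and $\|\theta^*\|\le1$. The noise is conditionally 1-sub-Gaussian and may be zero. The regret is
$$R_T:=\mathbb E\sum_{t\le T}\max_a(\phi_{t,a}-\phi_t)^\top\theta^*.$$

Let $G_t:=\sum_{s<t}\phi_s\phi_s^\top$ be the Gram matrix and let $Z_t:=I+G_t$. The training loss and the trained parameter are
$$\mathcal L_t(\theta):=\|\theta\|^2+\sum_{s<t}(\phi_s^\top\theta-r_s)^2,\qquad \bar\theta_t:=\arg\min_\theta\mathcal L_t(\theta).$$
Since $\nabla\mathcal L_t(\bar\theta_t+u)=2Z_tu$, one gradient gives one product with $Z_t$.

We use $\mathcal L_t$ as both the loss and the regularizer of ROFU. For a feature $\phi$, Algorithm 2 of [2] then runs gradient ascent on $\phi^\top\theta-\eta_t\mathcal L_t(\theta)$ from $\bar\theta_t$, with step size $\kappa_t$. If $\hat\theta$ is the last iterate, the index of the action is
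$$\phi^\top\bar\theta_t+\sqrt{\max\{0,\phi^\top(\hat\theta-\bar\theta_t)\}}.\tag{1}$$
The next definition keeps this access to the data and leaves everything else free.

**Definition 2 ($M$-query agent).** The agent knows $p$ and $T$. In round $t$ it receives $t$, the features and $\bar\theta_t$. It obtains $(\mathcal L_t(\theta),\nabla\mathcal L_t(\theta))$ at up to $M$ adaptively chosen points $\theta$, and then takes an action. It may use unlimited computation and, if randomized, fresh random bits. It retains nothing between rounds.

This covers any link function in place of the square root, as well as momentum, line search and quasi-Newton steps. The queries need not lie in a Krylov space, and the agent need not compute an index.

**Definition 3 (Optimistic agent).** Let $K=2$ and $\varrho\in(0,1]$. An agent is *$\varrho$-optimistic* if the following holds on every noiseless instance. Whenever action 1 has feature zero and action 2 has positive mean, the agent takes action 2 with conditional probability at least $\varrho$.

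For example, an index rule is $\varrho$-optimistic if the zero feature has index zero and each index is at least the true mean with conditional probability at least $\varrho$. Throughout, $c$ denotes a positive universal constant.

## 3 Method

A truncated solver explains only part of a feature. Our agent pays for the rest with a separate bonus. For every $u\in\mathbb R^p$, Cauchy–Schwarz and $\|\theta^*\|\le1$ give
$$|\phi^\top\theta^*-u^\top Z_t\bar\theta_t|\le\|u\|_{Z_t}\|\theta^*-\bar\theta_t\|_{Z_t}+\|\phi-Z_tu\|.\tag{2}$$
The first term is statistical and the second is the residual of the solver. Algorithm 1 balances them over a Krylov space.

> **Algorithm 1: OFU with a residual bonus**
>
> Let $k:=\lfloor M/K\rfloor$ and $\beta:=1+\sqrt{2\log T+p\log(1+T/p)}$. In round $t$, for each feature $\phi=\phi_{t,a}$:
>
> 1. Use $k$ queries to compute $Z_t\phi,\dots,Z_t^k\phi$.
> 2. Minimize $\beta^2\|u\|_{Z_t}^2+\|\phi-Z_tu\|^2$ over $u\in\operatorname{span}\{Z_t^i\phi:0\le i<k\}$. Denote the minimizer by $u_{t,a}$ and the minimum by $w_{t,a}^2$.
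> 3. Set $U_{t,a}:=u_{t,a}^\top Z_t\bar\theta_t+\sqrt2\,w_{t,a}$.
>
> Take the first action that maximizes $U_{t,a}$.

Steps 2 and 3 need no further queries, so this is a deterministic $M$-query agent.

### 3.1 Regret analysis

Table 1 collects the results.

| Agent | Budget | Worst-case $R_T/T$ as $T\to\infty$ |
|---|---|---|
| ROFU with stable gradient ascent | any $M$ | $\Omega(\min\{1,\sqrt{p/M}\})$ |
| Algorithm 1 | any $M$ | $O(\min\{1,\sqrt{p/M^3}\})$ |
| Any deterministic $M$-query agent | $M\le p/2$ | $\Omega(\min\{1,\sqrt{p/M^3}\})$ |
| Any deterministic $M$-query agent | $M\le p-2$ | positive |
| LinUCB, querying every column of $Z_t$ | $M\ge p$ | $0$ |

*Table 1: Regret per round with two actions and $p\ge4$.*

**Theorem 1.** *For $T\ge p$ and $M\ge1$, Algorithm 1 satisfies*
$$R_T\le4\beta\sqrt{pT\log(1+T/p)}+32\,T\sqrt{K^3p/M^3}+2.$$

*Proof.* We use two facts from [1, Theorem 2 and Lemmas 10–11]. With probability at least $1-1/T$, we have $\|\theta^*-\bar\theta_t\|_{Z_t}\le\beta$ for all $t\le T$. Also, $\sum_t\phi_t^\top Z_t^{-1}\phi_t\le2p\log(1+T/p)$ always holds.

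The failure event contributes at most 2 to the regret. Outside it, (2) gives $0\le U_{t,a}-\phi_{t,a}^\top\theta^*\le2\sqrt2\,w_{t,a}$. Hence round $t$ costs at most $2\sqrt2\,w_t$, where $w_t:=w_{t,a_t}$.

Let $j:=\lfloor k/2\rfloor+1\ge M/(2K)$, $L:=2T/j$ and $\nu:=L/j^2\le16K^3T/M^3$. The Fejér identity
$$F(L\sin^2x)=\Big(\frac{\sin jx}{j\sin x}\Big)^2$$
defines a polynomial $F$ of degree $j-1$. It satisfies $F(0)=1$ and $0\le F(\lambda)\le\min\{1,\nu/\lambda\}$ on $(0,L]$. As $\operatorname{tr}Z_t\le2T$, at most $j-1$ eigenvalues $\lambda_i$ of $Z_t$ exceed $L$. Thus
$$q(\lambda):=F(\lambda)\prod_{\lambda_i>L}(1-\lambda/\lambda_i)$$
has degree at most $k$ and $q(0)=1$. On the spectrum of $Z_t$, it satisfies $0\le q(\lambda)\le\min\{1,2\nu/(\lambda+\nu)\}$.

The vector $u=Z_t^{-1}(I-q(Z_t))\phi_t$ is feasible in Step 2, so
$$w_t^2\le\beta^2\phi_t^\top Z_t^{-1}\phi_t+4\nu^2\phi_t^\top(Z_t+\nu I)^{-2}\phi_t.$$
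By the Sherman–Morrison formula,
$$\operatorname{tr}(Z_t+\nu I)^{-1}-\operatorname{tr}(Z_{t+1}+\nu I)^{-1}\ge\tfrac12\phi_t^\top(Z_t+\nu I)^{-2}\phi_t.$$
The left side sums to at most $p/\nu$. Therefore $\sum_tw_t^2\le2\beta^2p\log(1+T/p)+8p\nu$, and Cauchy–Schwarz completes the proof. ∎

Gradient ascent is slower. Since $\|Z_t\|$ can equal $t$, its iteration is non-expansive on every dataset exactly when $\kappa_t\eta_t\le1/t$. We call such step sizes *stable*.

**Proposition 1.** *Let $K=2$, $p\ge2$ and $T\ge16\max\{p,M\}$. Fix any numbers $\kappa_t,\eta_t\ge0$ with $\kappa_t\eta_t\le1/t$. On some noiseless instance, the index (1) with $M\ge1$ exact gradient steps per action has $R_T\ge cT\min\{1,\sqrt{p/M}\}$.*

The proof is in Appendix A.

### 3.2 A matching lower bound

Our main result shows that the dependence on $p$ and $M$ in the linear term of Theorem 1 cannot be improved.

**Theorem 2.** *Let $K=2$ and $T\ge32p$.*

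*(a) Let $1\le M\le p-2$. For every deterministic $M$-query agent, there is a noiseless instance, with features fixed in advance, on which*
$$R_T\ge c\,(1-M/p)^7\,T\min\big\{1,\sqrt{p/M^3}\big\}.$$

*(b) Let $1\le M\le\varrho^2p/12$. For every $\varrho$-optimistic $M$-query agent, possibly randomized, there is a noiseless instance, with features depending on past actions, on which*
$$R_T\ge c\,\varrho^6\,T\min\big\{1,\sqrt{p/M^3}\big\}.$$

Thus a deterministic agent with $M\le p^{1/3}$ loses a constant per round in the worst case. With $M=p/2$ it still loses order $1/p$ per round.

The proof shows that $M$ queries cannot separate a direction that was never explored from one with accumulated squared feature length of order $T/M^3$. The main difficulty is to recreate this ambiguity about $p$ times, although the Gram matrix can only grow and its trace is at most $T$. We do so with a counter built into the matrix. Appendix B contains the full proof.

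**Remark 1.** Some restriction on randomized agents is necessary. The $\epsilon$-greedy rule and SquareCB [6] use only predictions and have sublinear regret. Theorem 2 also does not cover agents that keep additional state or inspect individual samples, as minibatch gradients do.

**Remark 2.** The experiments in [2] use the unpenalized squared loss. Its values and gradients can be computed from those of $\mathcal L_t$. Theorem 2 remains true if the agent is also given its minimum-norm minimizer, as noted after (4) below.

## 4 Related work

The closest algorithms are ROFU [2] and fLinUCB-GD [3], which both approximate confidence widths by gradient steps. Sketching [7] stores a compressed Gram matrix instead. Langevin Thompson sampling [8] has a regret guarantee when the number of steps grows with the condition number. Phan et al. [9] show that inaccurate posteriors can cause linear regret, but do not bound the computation needed to avoid it.

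Algorithm 1 is related to the computational uncertainty that Wenger et al. [10] add to Gaussian process posteriors. Removing outlying eigenvalues with a polynomial is classical [11], and cube-root rates for minimizing quadratics of bounded trace appear in [12].

Braverman et al. [4] used Wishart matrices to prove gradient lower bounds for regression. Dereziński et al. [5] obtain sharp bounds in terms of the condition number. Swartworth and Woodruff [13] show that Wishart matrices whose degrees of freedom differ by two are hard to distinguish. Our Lemma 1 is a version of their result, proved by the conditioning argument of [4].

These lower bounds concern one fixed matrix. In a bandit, the hardness must persist for $\Omega(T)$ rounds while exploration changes the matrix. Our reduction to regret and the counter of Lemma 3 provide this. Without the counter, our argument would give only $T/M^{3/2}$.

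## Conclusion and future work

For deterministic stateless agents with two actions and $M\le p/2$ exact gradients per round, the optimal long-run regret per round is $\Theta(\min\{1,\sqrt{p/M^3}\})$. ROFU's gradient ascent can therefore be improved polynomially. However, no deterministic agent of this kind has sublinear worst-case regret with fewer than $p-1$ queries. The case $M=p-1$, the sharp dependence on $K$ and the cost with minibatch gradients are left open.

## A Analysis on gradient ascent

In both appendices, to *force* a feature is to give it to both actions. To *offer* $\psi$ is to present the pair $(0,\psi)$. In all rounds not otherwise specified, we force the zero feature.

*Proof of Proposition 1.* Unrolling the iteration gives $\hat\theta-\bar\theta_t=h_t(Z_t)\phi$, where
$$h_t(\lambda):=\kappa_t\sum_{i=0}^{M-1}(1-2\kappa_t\eta_t\lambda)^i.$$
Stability gives $0\le h_t\le\kappa_tM$ on the spectrum of $Z_t$. If $t>T/2$ and $\lambda\le T/(8M)$, then $2\kappa_t\eta_t\lambda\le1/(2M)$, so $h_t(\lambda)\ge\kappa_tM/2$.

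Force $e_1$ in round 1. In both cases below, induction shows that at each offer $Z_t$ is diagonal and $\bar\theta_t=\vartheta_te_1$ with $\vartheta_t\in[1/4,1/2]$.

Suppose that $\kappa_tM\le1/100$ in at least $T/4$ rounds $t>T/2$. Take $\theta^*=(e_1+e_2)/2$ and offer $e_2/2-e_1/4$ in those rounds. Its mean is $1/8$, but its index is at most $-1/16+\sqrt5/40<0$. It is always refused, so $R_T\ge T/32$.

Otherwise, there are at least $T/8$ non-adjacent rounds $t>T/2$ with $\kappa_tM>1/100$. Take $\theta^*=e_1/2$ and $\alpha^2=\min\{1,p/M\}/64$. In those rounds offer $\alpha(e_i-e_1/8)$, with $i$ cycling through $2,\dots,p$. In the next round, if there is one, force $\alpha(e_i+e_1/8)$.

Each $i$ is used at most $2T/p$ times, so $(Z_t)_{ii}\le1+4\alpha^2T/p\le T/(8M)$. The offered feature thus has index at least $-\alpha/16+\alpha/\sqrt{200}>0$ and is always taken. Its mean is $-\alpha/16$, so $R_T\ge\alpha T/128$. ∎

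## B Analysis on general agents

Fix integers $n>M$ and $\ell\ge0$, and a number $\zeta\in(0,1/4]$. Put $m:=16^\ell$ and assume $p\ge n+2m-1$. Let
$$\delta:=\min\Big\{\sqrt{M/(n-M)},\ 1-\tfrac12(1-M/n)^2\Big\}.$$
Setting $\varrho=1$ for deterministic agents, we will find an instance with
$$R_T\ge2^{-14}(\varrho-\delta-4\zeta)\,\zeta^2\,T\sqrt{m/(n^3+m)}.\tag{3}$$
The parameters are chosen at the end, so that $\varrho>\delta+4\zeta$.

**Outline.** The Gram matrix contains a short known chain attached to a random Wishart block. The agent cannot tell whether the far end of the chain overlaps a null vector. If it does not explore that end, it misses a reward hidden in the null vector. If it does explore, the added weight would eventually reveal that there is no null vector. We prevent this by moving the weight down the chain, as a counter carries digits. Level $j$ carries with frequency proportional to $16^{-j}$, at a cost in trace proportional to $8^j$, so the average cost is constant.

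### B.1 The hidden block

Let $W_+$ and $W_-$ be distributed as $X^\top X$, where $X$ is a standard Gaussian matrix with $n$ columns and, respectively, $n+1$ and $n-1$ rows. Let $\Pi:=\operatorname{diag}(1,0,\dots,0)\in\mathbb R^{n\times n}$.

**Lemma 1.** *Fix $\sigma\ge0$. For any randomized test that makes $M$ adaptive matrix–vector products, the acceptance probabilities on $W_+$ and on $W_--\sigma\Pi$ differ by at most $\delta+\sigma/2$.*

*Proof.* First let $\sigma=0$. We may assume that the test is deterministic and makes $M$ orthonormal queries. Suppose that $X$ has $D$ rows.

We claim that after $i$ queries $X^\top X=S_i+X_i^\top X_i$, where $S_i$ is a function of the answers that does not depend on $D$. Moreover, given the answers, $X_i$ has $D-i$ independent standard Gaussian rows in the orthogonal complement of the queries.

This holds for $i=0$. For the next query $v$, let $\xi:=X_iv$ and $a:=\|\xi\|^2\sim\chi^2_{D-i}$. The answer is
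$$S_iv+X_i^\top\xi=S_iv+av+\sqrt a\,g,$$
where $g$ is standard Gaussian in the new complement and independent of $\xi$. Set $S_{i+1}:=S_i+X_i^\top\xi\xi^\top X_i/a$. Let $X_{i+1}$ be the projection of $X_i$ onto $\xi^\perp$, written in an orthonormal basis of $\xi^\perp$. Orthogonal Gaussian components are independent, so the claim follows.

Only the law of $a$ depends on $D$. The density ratio of $\chi^2_{r+2}$ to $\chi^2_r$ at $x$ is $x/r$. By the chain rule and Jensen's inequality, the two transcripts satisfy
$$\mathrm{KL}(+\,\|\,-)\le\sum_{r=n-M}^{n-1}\log\frac{r+2}{r}\le2\log\frac n{n-M}.$$
Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the Bretagnolle–Huber inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$ give $\mathrm{TV}\le\delta$.

For general $\sigma$, it is equivalent to compare $W_++\sigma\Pi$ with $W_-$. The density of $W_+$ is proportional to $e^{-\operatorname{tr}W/2}$ on $\{W\succeq0\}$. The density of $W_++\sigma\Pi$ is therefore $e^{\sigma/2}$ times that of $W_+$ on $\{W\succeq\sigma\Pi\}$, and zero elsewhere. These two laws are at distance $1-e^{-\sigma/2}\le\sigma/2$, and the triangle inequality finishes the proof. ∎

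### B.2 The chain

Write a vector of $\mathbb R^{\ell+n}$ as $(x_0,\dots,x_\ell,x')$ with $x'\in\mathbb R^{n-1}$, and let $e_j$ be the basis vector of $x_j$. Put $f_j:=2^jx_j$ and $\omega:=(f_\ell,\sqrt n\,x')\in\mathbb R^n$. For digits $d\in[0,1]^{\ell+1}$, define
$$Q_d(f):=\sum_{j=0}^{\ell-1}2^{j+1}(f_j-f_{j+1})^2+\zeta\sum_{j=0}^{\ell}2^{-j-1}d_jf_j^2.$$
Let $B(d,W)$ be the symmetric matrix of the quadratic form $Q_d(f)+\omega^\top W\omega$ in the coordinates $(x_0,\dots,x_\ell,x')$.

The part coming from $Q_d$ is tridiagonal. Its $(j,j)$ entry lies in $[0,4\cdot8^j]$, and its $(j,j+1)$ entry is $-4\cdot8^j$ for $j<\ell$.

Let $\sigma_d:=\min\{Q_d(f):f_\ell=1\}$. Taking $f\equiv1$ shows that $0\le\sigma_d\le\zeta$.

**Lemma 2.** *The matrix $B(d,W_--\sigma_d\Pi)$ is positive semidefinite. With probability at least $1-\zeta$, it has a unit null vector $v$ with $v_0\ge\zeta/4$.*

*Proof.* By homogeneity, $Q_d(f)\ge\sigma_df_\ell^2$. This proves the first claim.

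Let $f^*$ attain $\sigma_d$. Cauchy–Schwarz gives
$$|f_j^*-1|^2\le\Big(\sum_{i\ge0}2^{-i-1}\Big)Q_d(f^*)\le\tfrac14.$$
By rotation invariance, the kernel of $W_-$ is distributed as the span of a standard Gaussian vector $(g_1,g')$. We have
$$\mathbb P\big(|g_1|<\zeta\|g'\|/\sqrt n\big)\le\sqrt{2/\pi}\;\zeta\,\mathbb E\|g'\|/\sqrt n\le\zeta.$$
Outside this event, take $x_j=2^{-j}f_j^*$ and $x'=g'/(\sqrt n\,g_1)$. The form vanishes at this vector, so it is a null vector. It has $x_0\ge1/2$ and squared norm at most $3+\zeta^{-2}\le4\zeta^{-2}$. ∎

The next lemma is the key step. It resets a digit, up to a rotation, by *adding* a positive semidefinite matrix.

**Lemma 3 (Carry).** *Let $W\succeq0$, $j<\ell$, $d_j=1$ and $d_{j+1}\le15/16$. Obtain $d'$ from $d$ by setting $d'_j=0$ and $d'_{j+1}=d_{j+1}+1/16$. Put $y_j:=20\cdot8^j$, and let*
$$A:=B(d,W)\oplus(0),\qquad A':=B(d',W)\oplus(y_j).$$
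*There is $E\succeq0$, of rank at most 2 and trace at most $y_j$, such that $A+E$ is orthogonally similar to $A'$.*

*Proof.* Let $B$ be the matrix $B(d,W)$ with $d_j$ replaced by zero, and put $s:=\zeta2^{j-1}$. Then
$$B(d,W)=B+s\,e_je_j^\top,\qquad B(d',W)=B+\tfrac s8\,e_{j+1}e_{j+1}^\top.$$
Let $\mathcal N_A(\lambda)$ count the eigenvalues of $A$ that exceed $\lambda$. Since $A\succeq B\oplus(0)$ and $A'-B\oplus(0)$ has rank two, we have $\mathcal N_{A'}\le\mathcal N_A+2$. We now show that $\mathcal N_A\le\mathcal N_{A'}$.

For $\lambda<0$, both counts equal the dimension. For $0\le\lambda<y_j$, interlacing gives $\mathcal N_A(\lambda)\le\mathcal N_B(\lambda)+1\le\mathcal N_{A'}(\lambda)$.

Let $\lambda\ge y_j$. Write $H$ for the block of $B$ on $x_0,\dots,x_j$, write $C$ for the complementary block, and put $H_s:=H+se_je_j^\top$. The two blocks are coupled only by the entry $-b$, where $b:=4\cdot8^j$.

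Gershgorin's theorem gives $\|H\|,\|H_s\|\le5\cdot8^j$. Hence $H-\lambda I$ and $H_s-\lambda I$ are negative definite, and their inverses have norm at most $1/(15\cdot8^j)$. By additivity of inertia, $\mathcal N_A(\lambda)$ and $\mathcal N_{A'}(\lambda)$ count the positive eigenvalues of the respective Schur complements
$$C-\lambda I+b^2[(\lambda I-H_s)^{-1}]_{jj}\,e_{j+1}e_{j+1}^\top$$
and
$$C-\lambda I+\Big(\tfrac s8+b^2[(\lambda I-H)^{-1}]_{jj}\Big)e_{j+1}e_{j+1}^\top.$$
The resolvent identity gives
$$b^2\big\|(\lambda I-H_s)^{-1}-(\lambda I-H)^{-1}\big\|\le\tfrac{16}{225}s\le\tfrac s8.$$
So the second complement dominates the first, and $\mathcal N_A(\lambda)\le\mathcal N_{A'}(\lambda)$.

We now use the converse of interlacing [14, Section 4.3]. It states that if a spectrum of the same size has counting function between $\mathcal N_A$ and $\mathcal N_A+1$, then it is the spectrum of $A+zz^\top$ for some real $z$. Apply this twice, passing through the spectrum with counting function $\min\{\mathcal N_{A'},\mathcal N_A+1\}$. This gives $E$, and $\operatorname{tr}E=y_j+s/8-s\le y_j$. ∎

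### B.3 The counter and the Gram matrices

Let $J:=\lfloor T/(32m)\rfloor\ge1$ and $N:=mJ$, so that $T/64\le N\le T/32$.

Start from $d^{(0)}=0$. To obtain $d^{(k+1)}$ from $d^{(k)}$, add $1/J$ to digit 0. Then, for $j=0,\dots,\ell-1$ in order, carry as in Lemma 3 if digit $j$ equals 1. Digit 0 is a multiple of $1/J$, the other digits are multiples of $1/16$, and $\sum_j16^jd_j^{(k)}=k/J$. Hence all digits stay in $[0,1]$ during the first $N$ steps.

In these steps, level $j$ carries $16^{\ell-j}$ times. There are thus $\frac{16}{15}(m-1)$ carries, and their values $y_j$ sum to at most $40m$.

Let $Y_k$ be the diagonal matrix of size $p-1-\ell-n$ that lists the values $y_j$ of the carries in the first $k$ steps, followed by zeros. There is enough room because $\ell+\frac{16}{15}(m-1)\le2(m-1)\le p-1-n$.

Set
$$\mu:=\frac{\zeta T}{256(n^3+m)},\qquad\alpha:=\sqrt{\frac{\mu\zeta}{4J}},\qquad\gamma:=\frac\zeta8,\qquad\Delta:=\frac{\alpha\gamma}2.$$
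The bounds on $N$ give $\alpha\le1/4$ and
$$\Delta\ge\frac{\zeta^2}{96}\sqrt{\frac m{n^3+m}}.$$
Split $\mathbb R^p=\mathbb R\oplus\mathbb R^{p-1}$, padding vectors with zeros where needed. For an orthogonal matrix $V$ of size $p-1$, define
$$G(k,W,V):=(2k\alpha^2\gamma^2)\oplus\mu V\big(B(d^{(k)},W)\oplus Y_k\big)V^\top,$$
$$\psi(V):=\alpha(-\gamma,Ve_0),\qquad\psi'(V):=\alpha(\gamma,Ve_0).$$
Both vectors have norm at most one. Adding $\psi\psi^\top+\psi'\psi'^\top$ to $G(k,W,V)$ raises the first entry by $2\alpha^2\gamma^2$ and digit 0 by $1/J$. It changes nothing else.

**Building a matrix.** Any $E\succeq0$ can be added to the Gram matrix in at most $\operatorname{rank}E+\operatorname{tr}E$ rounds. For each pair $(\lambda,u)$ with $\lambda>0$ in an orthonormal eigendecomposition, force $\lceil\lambda\rceil$ copies of $\sqrt{\lambda/\lceil\lambda\rceil}\,u$.

Call $W$ *light* if
$$4^\ell W_{11}+n\sum_{i\ge2}W_{ii}\le2(n^3+m)/\zeta.$$
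For $W_\pm$, the left side has mean at most $(n+1)(\sqrt m+n(n-1))\le2(n^3+m)$. By Markov's inequality, each of $W_\pm$ is light with probability at least $1-\zeta$. Subtracting $\sigma\Pi$ preserves lightness.

The chain contributes at most $5m$ to the trace of $B$. For light $W$ and $k\le N$, it follows that
$$\operatorname{tr}G(k,W,V)\le N+\mu\big(45m+2(n^3+m)/\zeta\big)\le T/32+T/16.$$
The rank is at most $p\le T/32$. So whenever this matrix is positive semidefinite, it can be built in the first $t_0:=\lfloor T/8\rfloor$ rounds.

**The schedule.** Let $t_{k+1}:=t_k+3+\sum\lfloor2+\mu y_j\rfloor$, where the sum is over the carries from $d^{(k)}$ to $d^{(k+1)}$. These times are deterministic, and
$$t_N+N\le T/8+4N+4m+40m\mu<T.$$

**What the agent sees.** Let $\theta^\circ:=(1/2,0)$. Suppose that the rewards are noiseless, the Gram matrix is $G=G(k,W,V)$, and $G\theta^*=G\theta^\circ$. Then the training loss is
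$$\|\theta\|^2+(\theta-\theta^\circ)^\top G(\theta-\theta^\circ).\tag{4}$$
Since $G$ is block diagonal, the minimizer depends only on $k$. So does the minimum-norm minimizer of the second term, which justifies Remark 2. Given $k$ and $V$, a query to (4) can be answered with one product with $W$.

Give the agent the round number $t$, the loss (4), its minimizer and the features $(0,\psi(V))$, with $V$ Haar distributed and independent of $W$. Extend the agent's rule arbitrarily to inputs that no instance produces. Let $P_+(k,t)$ be the probability that it takes $\psi(V)$ when $W=W_+$. Define $P_-(k,t)$ in the same way for $W=W_--\sigma_{d^{(k)}}\Pi$.

Write $\bar P_\pm$ for the average of $P_\pm(k,t_k+\tau)$ over $0\le k<N$ and $1\le\tau\le N$. Lemma 1 gives
$$|\bar P_+-\bar P_-|\le\delta+\zeta/2.\tag{5}$$

### B.4 Two instances

The first instance fixes $\tau$ and runs through $k$. The second fixes $k$ and runs through $\tau$.

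**Exploration is wasteful.** Let $\theta^*=\theta^\circ$, so that every $\psi(V)$ has mean $-\Delta$. Independently draw $W_+$, a Haar matrix $V_0$ and a uniform $\tau\in\{1,\dots,N\}$. If $W_+$ is not light, use only zero features. Otherwise, build $G(0,W_+,V_0)$.

For $k=0,\dots,N-1$, we maintain that the Gram matrix at the start of round $t_k+\tau$ is $G(k,W_+,V_k)$. From that round on:

1. Offer $\psi(V_k)$.
2. Force whichever of $0$ and $\psi(V_k)$ the agent did not take.
3. Force $\psi'(V_k)$.
4. Perform each carry that is due. To do so, add $\mu E$ from Lemma 3 in the current basis, using the next zero coordinate of the diagonal block.

These operations fit in $t_{k+1}-t_k$ rounds and produce $G(k+1,W_+,V_{k+1})$, whatever the agent does. Here $V_k=V_0O_k$, where the orthogonal matrix $O_k$ comes from Lemma 3 and depends only on $k$ and $W_+$. Thus each $V_k$ is Haar distributed and independent of $(W_+,\tau)$. The average regret is at least
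$$\Delta N(\bar P_+-\zeta).\tag{6}$$

**Exploration is necessary.** Independently draw $W_-$, a Haar matrix $V$ and a uniform $k\in\{0,\dots,N-1\}$. With probability at least $1-2\zeta$, the matrix $W_-$ is light and Lemma 2 supplies a null vector $v$ for $d=d^{(k)}$. If this fails, use only zero features. Otherwise, set $\theta^*:=\frac12(1,Vv)$ and build
$$G=G(k,W_--\sigma_{d^{(k)}}\Pi,V).$$
Then $\|\theta^*\|\le1$ and $G\theta^*=G\theta^\circ$, so the loss is (4). The mean of $\psi(V)$ is $\alpha(v_0-\gamma)/2\ge\Delta$.

Suppose that the agent is deterministic. In each round $t_k+\tau$ with $1\le\tau\le N$, offer $\psi(V)$ if the agent would refuse it under this loss, and force zero otherwise. Only zero features are played, so the loss never changes. The average regret is at least
$$\Delta N(1-\bar P_--2\zeta).\tag{7}$$
By (5), the sum of (6) and (7) is at least $\Delta N(1-\delta-4\zeta)$. Some realization of one of the two instances has at least half this regret, which proves (3). The agent and the rewards are deterministic, so the features of that realization can be fixed in advance.

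Suppose instead that the agent is $\varrho$-optimistic. After building $G$ in the second instance, we could wait until any round $t_k+\tau$ and offer $\psi(V)$. Definition 3 therefore gives $\bar P_-\ge\varrho(1-2\zeta)\ge\varrho-2\zeta$. By (5) and (6), the first instance has average regret at least $\Delta N(\varrho-\delta-4\zeta)$. This again proves (3).

### B.5 Proof of Theorem 2

(a) Let $\epsilon:=1-M/p$, and choose
$$n:=M+\min\{M,\lfloor(p-M)/2\rfloor\},\qquad\zeta:=\epsilon^2/144.$$
Let $m$ be the largest power of 16 with $m\le(p-n+1)/2$. Then $M<n\le2M$, $m\ge\epsilon p/64$ and $1-M/n\ge\epsilon/3$. Hence $1-\delta-4\zeta\ge\epsilon^2/36$ and
$$\frac m{n^3+m}\ge c\,\epsilon\min\{1,p/M^3\}.$$
Substituting in (3) gives the claim, since $\epsilon^{13/2}\ge\epsilon^7$.

(b) Choose $n:=\lceil5M/\varrho^2\rceil\le6M/\varrho^2\le p/2$ and $\zeta:=\varrho/16$. Let $m$ be the largest power of 16 with $m\le p/4$, so that $m\ge p/64$. Then $\delta\le\varrho/2$, hence $\varrho-\delta-4\zeta\ge\varrho/4$, and
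$$\frac m{n^3+m}\ge c\,\varrho^6\min\{1,p/M^3\}.$$
Substituting in (3) gives the claim. ∎
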